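\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A level-set proof for the estimation of ordered scale parameters\\ in scale mixtures of exponential distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scale mixtures of exponential distributions describe lifetimes that share a random environment. For two such populations with ordered scale parameters, Mondal and Patra found a class of estimators that improve on the best affine equivariant estimator (BAEE) under the symmetric loss and Stein's loss. We give a short proof of their theorem for both losses at once. It rests on one observation: on the event where an estimator of the class uses a multiplier below $t$, the best constant multiplier is at most $t$. Integration over $t$ finishes the proof. The estimator is never differentiated, so discontinuous members of the class are covered, and strict improvement follows with no further work. The generalized Bayes property of the boundary estimator and the result for the larger scale parameter are obtained in the same way.
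\end{abstract}

\section{Introduction}
Components that operate in a common environment have dependent lifetimes. Lindley and Singpurwalla \cite{LS} modelled this by dividing the scale of an exponential sample by a random factor $\tau>0$ with distribution function $H$. The joint density is then
\[
f(x_1,\dots,x_p;\mu,\sigma)=\int_0^\infty\Big(\frac{\tau}{\sigma}\Big)^p e^{-\frac{\tau}{\sigma}\sum_{j}(x_j-\mu)}\,dH(\tau),\qquad \min_j x_j>\mu .
\]
The multivariate Lomax and exponential inverse Gaussian distributions are of this form. Our subject is the main theorem of Mondal and Patra \cite[Theorem 2]{MP}, which concerns two such populations with ordered scales.

We first recall the earlier work. Stein \cite{St} improved the usual estimator of a normal variance by truncation. Brewster and Zidek \cite{BZ} obtained smooth improvements as limits of step functions. Kubokawa \cite{Ku} unified the two constructions through the integral expression of risk difference (IERD), which involves the derivative of the estimator. Kubokawa and Saleh \cite{KS} applied the IERD to ordered parameters of independent populations. Garg and Misra \cite{GM} extended this to dependent ones, using a likelihood ratio ordering and a sign-change lemma. Petropoulos \cite{Pe} treated ordered Lomax scales under quadratic loss. The proof in \cite{MP} also uses the IERD: it bounds the risk difference under the symmetric loss by a fourfold integral and reduces that integral by four substitutions. Similar computations appear in the later papers of Bajpai and Patra \cite{BP}, on ordered variances of normal mixtures, and Kourouklis \cite{Ko}, on scale mixtures with unknown location.

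The model is the following. Given $\tau$, let $X_1,\dots,X_{p_1}$ and $Y_1,\dots,Y_{p_2}$ be independent samples from $Exp(\mu_1,\sigma_1/\tau)$ and $Exp(\mu_2,\sigma_2/\tau)$. The distribution $H$ is known, the four parameters are unknown, and $\eta=\sigma_1/\sigma_2\le1$. We take $p_1,p_2\ge2$; for the degenerate case $p_2=1$ see Remark \ref{rem:deg}. Put $S_1=\sum_j(X_j-X_{(1)})$ and $S_2=\sum_j(Y_j-Y_{(1)})$. An estimate $\delta$ of $\sigma_i$ incurs the loss $L(\delta/\sigma_i)$, where $L$ is one of
\begin{align*}
\text{Symmetric loss: }& L_1(x)=x+1/x-2,\\
\text{Stein's loss: }& L_2(x)=x-\ln x-1 .
\end{align*}
We assume that $E\,L(1/\tau)<\infty$, since otherwise every multiple of $S_i$ has infinite risk. Throughout, $k=2$ under $L_1$ and $k=1$ under $L_2$, so that
\begin{equation}\label{der}
\frac{d}{dt}L(tv)=v-t^{-k}v^{1-k}.
\end{equation}
Thus, if $Q>0$ is a random variable with $E\,L(Q)<\infty$, the function $t\mapsto E\,L(tQ)$ decreases up to the point $(E\,Q^{1-k}/E\,Q)^{1/k}$ and increases after it. We call this point the \emph{best multiplier} for $Q$.

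The variables $G_i=\tau S_i/\sigma_i$ have the $Gamma(p_i-1,1)$ distributions, and $G_1,G_2,\tau$ are independent. The affine equivariant estimators of $\sigma_i$ are the multiples of $S_i$, so the choice $Q=G_i/\tau$ gives the following known result.

\begin{lemma}
\begin{enumerate}
\item[(i)] Under $L_1$, for $p_i\ge3$, the BAEE of $\sigma_i$ is $c_iS_i$, where $c_i=\Big(\frac{E(\tau)}{(p_i-1)(p_i-2)E(1/\tau)}\Big)^{1/2}$.
\item[(ii)] Under $L_2$ it is $d_iS_i$, where $d_i=\frac{1}{(p_i-1)E(1/\tau)}$.
\end{enumerate}
\end{lemma}

This paper makes three contributions.
\begin{itemize}
\item[(i)] We prove the main theorem of \cite{MP}, Theorem \ref{main} below, by a single integral over the level sets of the estimator. The only tools are Tonelli's theorem and the independence of the sum and the ratio of two gamma variables.
\item[(ii)] The proof covers every monotone function allowed by the statement, whereas the IERD computation in \cite{MP} needs absolute continuity. It also shows that the improvement is strict whenever $\sigma_1<\sigma_2$.
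\item[(iii)] We give short proofs of several companion results of \cite{MP}, two of which require corrected constants. None of them is used in the proof of Theorem \ref{main}.
\end{itemize}

Section \ref{s2} treats $\sigma_1$ and Section \ref{s3} treats $\sigma_2$. Section \ref{s4} specializes the results to two mixing distributions, and Section \ref{s5} concludes. The Appendix deals with estimators that use the sample minimum.

\section{Improved estimation for $\sigma_1$}\label{s2}
We study the estimators
\[
\delta_\varphi=\varphi(W)S_1,\qquad W=S_2/S_1,
\]
where $\varphi$ is a positive measurable function on $(0,\infty)$. Put
\[
V=\frac{S_1}{\sigma_1},\qquad Z=\frac{G_2}{G_1}=\eta W,\qquad B=\frac{Z}{1+Z},\qquad T=\frac{G_1+G_2}{\tau}.
\]
By the usual relation between the beta and gamma distributions,
\begin{equation}\label{bg}
V=T(1-B),\qquad B\sim Beta(p_2-1,p_1-1),\qquad T\text{ and }B\text{ are independent}.
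\end{equation}
Since $G_1+G_2\sim Gamma(p_1+p_2-2,1)$, the best multiplier $\kappa=(E\,T^{1-k}/E\,T)^{1/k}$ for $T$ is
\begin{equation}\label{kappa}
\kappa=\Big(\frac{E(\tau)}{(p_1+p_2-2)(p_1+p_2-3)E(1/\tau)}\Big)^{1/2}\ \text{ under }L_1,\qquad
\kappa=\frac{1}{(p_1+p_2-2)E(1/\tau)}\ \text{ under }L_2 .
\end{equation}
The Stein-type result \cite[Theorem 1]{MP} can be read off from this representation.

\begin{theorem}\label{stein}
Under either loss, the risk of $\min\{\varphi(W),\kappa(1+W)\}S_1$ is at most that of $\delta_\varphi$.
\end{theorem}
\noindent\textbf{Proof.} We have $V=T/(1+\eta W)$ with $T$ independent of $W$. Given $W$, the best multiplier for $V$ is therefore $\kappa(1+\eta W)\le\kappa(1+W)$. Lowering a larger multiplier to $\kappa(1+W)$ lowers the conditional risk. \qed

\medskip
We come to the main theorem. Written out with \eqref{kappa}, conditions (a) and (b) are exactly those of \cite[Theorem 2]{MP}.

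\begin{theorem}\label{main}
Consider either of the following cases:
\begin{enumerate}
\item[(i)] the loss is $L_1$, $p_1\ge3$, $k=2$ and $c=c_1$;
\item[(ii)] the loss is $L_2$, $p_1\ge2$, $k=1$ and $c=d_1$.
\end{enumerate}
Suppose that
\begin{enumerate}
\item[(a)] $\varphi$ is non-decreasing and $\lim_{w\to\infty}\varphi(w)=c$;
\item[(b)] for all $w>0$,
\[
\varphi(w)\ge\varphi_*(w):=\kappa\left(\frac{\int_0^{w/(1+w)}s^{p_2-2}(1-s)^{p_1-1-k}\,ds}{\int_0^{w/(1+w)}s^{p_2-2}(1-s)^{p_1-1}\,ds}\right)^{1/k}.
\]
\end{enumerate}
Then the risk of $\delta_\varphi$ is at most that of the BAEE $cS_1$ whenever $\sigma_1\le\sigma_2$. If $\varphi\not\equiv c$, it is strictly smaller whenever $\sigma_1<\sigma_2$.
\end{theorem}

\noindent\textbf{Proof.} Write $E[Q;A]$ for $E[Q1_A]$. By \eqref{bg}, $E[V^j;Z\le z]=E(T^j)\,E[(1-B)^j;B\le z/(1+z)]$. Dividing the case $j=1-k$ by the case $j=1$ gives
\begin{equation}\label{best}
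E[V^{1-k};Z\le z]=\varphi_*(z)^k\,E[V;Z\le z].
\end{equation}
In words, $\varphi_*(z)$ is the best multiplier for $V$ given $Z\le z$.

Integrate \eqref{der} from $t=\varphi(W)$ to $t=c$ and take expectations:
\begin{equation}\label{layer}
E\,L(cV)-E\,L(\varphi(W)V)=\int_{\varphi(0+)}^{c}E\big[V-t^{-k}V^{1-k};\ \varphi(W)<t\big]\,dt .
\end{equation}
Here Tonelli's theorem is applied to the two terms separately, and the first contributes at most $c\,E(V)<\infty$.

Fix $t$ with $\varphi(0+)<t<c$. By (a), the set $\{w:\varphi(w)<t\}$ is an interval with endpoints $0$ and $w_t\in(0,\infty)$. So the event in \eqref{layer} is $\{Z\le\eta w_t\}$ up to a null set, and by \eqref{best} the integrand equals
\begin{equation}\label{sign}
E[V;Z\le\eta w_t]\left\{1-\Big(\frac{\varphi_*(\eta w_t)}{t}\Big)^{k}\right\}.
\end{equation}
By (b), $\varphi_*\le\varphi<t$ on $(0,w_t)$. Hence \eqref{sign} is positive if $\eta<1$, and by the continuity of $\varphi_*$ it is non-negative if $\eta=1$. Finally, the interval of integration has positive length unless $\varphi\equiv c$. \qed

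\begin{remark}
Identity \eqref{layer} is the standard layer-cake formula \cite[Theorem 1.13]{LL}, used much as in the proof of Doob's $L^p$ inequality. For smooth, strictly increasing $\varphi$, the substitution $t=\varphi(w)$ turns it into the IERD of \cite{Ku}. The idea of optimizing the multiplier on the events $\{Z\le z\}$ is the one behind the construction in \cite{BZ}. Monotonicity of $\varphi$ already takes the place of a likelihood ratio condition in \cite{MP}, and the mixing variable is factored out by independence in \cite{Ko}.

The gain here comes from integrating over the value $t$ of the multiplier. The derivative of $\varphi$ never appears, and $\eta$ only moves the endpoint of an interval, so the sign is read directly from (b).
\end{remark}

\begin{remark}\label{rem:bz}
The Brewster--Zidek-type function $\varphi_*$ itself satisfies (a). Indeed, $(\varphi_*(w)/\kappa)^k$ is the average of the increasing function $(1-s)^{-k}$ over $(0,w/(1+w))$ with the weight $s^{p_2-2}(1-s)^{p_1-1}$, so it increases with $w$. Letting $z\to\infty$ in \eqref{best} gives $\varphi_*(\infty)=c$.

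It follows that the step function equal to $\varphi_*(w_0)$ on $(0,w_0]$ and to $c$ on $(w_0,\infty)$ satisfies (a) and (b). Theorem \ref{main} shows that it improves strictly on the BAEE, although its derivative vanishes almost everywhere.
\end{remark}

\begin{remark}\label{rem:bayes}
Formula \eqref{best} also shows that $\delta_{\varphi_*}$ is generalized Bayes for the prior density $(\sigma_1\sigma_2)^{-1}$ on $\{\sigma_1\le\sigma_2,\ \mu_1,\mu_2\in\mathbb R\}$, as stated in \cite{MP}. Fix the data, with $W=w$. Integrate out $\mu_1,\mu_2$ and put $g_i=\tau S_i/\sigma_i$. The posterior of $(g_1,g_2,\tau)$ is proportional to
\[
g_1^{p_1-2}e^{-g_1}\,g_2^{p_2-2}e^{-g_2}\,1\{g_2/g_1\le w\}\,dg_1\,dg_2\,dH(\tau).
\]
So the posterior law of $S_1/\sigma_1$ is the law of $V$ given $Z\le w$, whose best multiplier is $\varphi_*(w)$.
\end{remark}

\begin{remark}\label{rem:deg}
The statement in \cite{MP} formally allows $p_2=1$. In that case $W=Z=0$ and both integrals in (b) diverge. If $\varphi_*$ is defined on $[0,\infty)$ by \eqref{best} instead, then $\varphi_*\equiv c$. Conditions (a) and (b) then force $\varphi\equiv c$, and the two risks are equal.
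\end{remark}

One may also let the multiplier depend on $W_1=X_{(1)}/S_1$. The truncation point in \cite[Theorem 3]{MP} contains the minimum of two moment ratios, while the argument given there supports their maximum. With the minimum the statement fails, as Appendix \ref{a2} shows. The next theorem contains the version with the maximum.

\begin{theorem}\label{min}
Let $r=p_1+p_2-1$. Suppose that $E(\tau^{r+1})<\infty$ and $\lambda\ge E(\tau^{r+1})/E(\tau^r)$. Put $\gamma=\lambda/\sqrt{r(r-1)}$ under $L_1$ and $\gamma=\lambda/r$ under $L_2$. Then the risk of an estimator $\varphi(W,W_1)S_1$ does not increase when $\varphi$ is replaced on $\{W_1>0\}$ by $\min\{\varphi,\gamma(1+W+p_1W_1)\}$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{a1}.

\section{Improved estimation for $\sigma_2$}\label{s3}
For the larger scale we study $\delta_\psi=\psi(U)S_2$, where $U=S_1/S_2=\eta/Z$, and use upper level sets.

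\begin{theorem}\label{second}
Consider either of the following cases:
\begin{enumerate}
\item[(i)] the loss is $L_1$, $p_2\ge3$, $k=2$ and $c=c_2$;
\item[(ii)] the loss is $L_2$, $p_2\ge2$, $k=1$ and $c=d_2$.
\end{enumerate}
Suppose that
\begin{enumerate}
\item[(a)] $\psi$ is non-decreasing and $\lim_{u\to0}\psi(u)=c$;
\item[(b)] for all $u>0$,
\[
\psi(u)\le\psi_*(u):=\kappa\left(\frac{\int_{u/(1+u)}^1s^{p_1-2}(1-s)^{p_2-1-k}\,ds}{\int_{u/(1+u)}^1s^{p_1-2}(1-s)^{p_2-1}\,ds}\right)^{1/k}.
\]
\end{enumerate}
Then the risk of $\delta_\psi$ is at most that of the BAEE $cS_2$ whenever $\sigma_1\le\sigma_2$. If $\psi\not\equiv c$, it is strictly smaller whenever $\sigma_1<\sigma_2$.
\end{theorem}

\noindent\textbf{Proof.} Let $V_2=S_2/\sigma_2=TB$. As in \eqref{best},
\[
E[V_2^{1-k};1/Z\ge u]=\psi_*(u)^k\,E[V_2;1/Z\ge u].
\]
Put $1-s=y/(1+u)$ in (b) and use $1-y\le s\le1$. This gives $\psi_*(u)\le C(1+u)$ for a constant $C$, so $\psi(U)V_2\le CT$ is integrable. Tonelli's theorem now yields
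\[
E\,L(cV_2)-E\,L(\psi(U)V_2)=\int_c^{\sup\psi}E\big[t^{-k}V_2^{1-k}-V_2;\ \psi(U)>t\big]\,dt .
\]
For $c<t<\sup\psi$, the set $\{u:\psi(u)>t\}$ is a half-line with endpoint $u_t\in(0,\infty)$. The integrand therefore equals
\[
E[V_2;1/Z\ge u_t/\eta]\left\{\Big(\frac{\psi_*(u_t/\eta)}{t}\Big)^k-1\right\}.
\]
Since $\psi_*\ge\psi>t$ on $(u_t,\infty)$ and $\psi_*$ is continuous, this is positive if $\eta<1$ and non-negative if $\eta=1$. \qed

\begin{remark}
In \cite[Theorem 6]{MP} the numerator and denominator of the boundary are each written as a complete integral minus an incomplete one. The printed formulas agree with $\psi_*$ once their leading terms $\Gamma(p_2-2)$, $\Gamma(p_2-1)$ and $\Gamma(p_2)$ are multiplied by the missing factor $\Gamma(p_1-1)$.
\end{remark}

\begin{remark}
The averaging argument of Remark \ref{rem:bz} shows that $\psi_*$ satisfies (a). Since $\{Z\le w\}=\{1/Z\ge1/w\}$, Remark \ref{rem:bayes} shows that $\delta_{\psi_*}$ is generalized Bayes for the same prior.
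\end{remark}

\section{Application}\label{s4}
The distribution of $\tau$ enters Theorems \ref{stein}, \ref{main} and \ref{second} through one factor only. The quantities $c$, $\kappa$, $\varphi_*$ and $\psi_*$ are their values for $\tau\equiv1$, multiplied by $\{E(\tau)/E(1/\tau)\}^{1/2}$ under $L_1$ and by $1/E(1/\tau)$ under $L_2$.

\subsection{Multivariate Lomax distribution}
Let $\tau\sim Gamma(b,1)$ with $b>1$. Then $E(\tau)=b$ and $E(1/\tau)=1/(b-1)$. The factor is $\sqrt{b(b-1)}$ under $L_1$ and $b-1$ under $L_2$.

\subsection{Exponential inverse Gaussian distribution}
Let $\tau\sim IG(m,n)$. Then $E(\tau)=m$ and $E(1/\tau)=1/m+1/n$. The factor is $m\sqrt{n/(m+n)}$ under $L_1$ and $mn/(m+n)$ under $L_2$.

\section{Concluding remarks}\label{s5}
Each hypothesis of the theorem of Mondal and Patra has one role in the proof. Monotonicity makes every level set $\{\varphi(W)<t\}$ an event of the form $\{Z\le z\}$. The boundary condition says that the best multiplier on that event is at most $t$. The exponential model is needed only to evaluate this multiplier. With $\varphi_*$ defined by \eqref{best}, the same proof applies to any pair $(V,Z)$ of positive variables whose law is free of the parameters, provided that $E\,L(V)<\infty$ and $Z$ has a positive density on $(0,\infty)$.

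\section{Appendix}
\subsection{Proof of Theorem \ref{min}}\label{a1}
Condition on $W=w$ and $W_1=w_1>0$. Put $\rho=\mu_1/\sigma_1$ and $a=1+\eta w+p_1w_1$. Given $\tau$, the minimum $X_{(1)}\sim Exp(\mu_1,\sigma_1/(p_1\tau))$ is independent of $(S_1,S_2)$. Hence the conditional density of $V$ at $v>0$ is proportional to
\begin{equation}\label{cond}
v^{r-1}E\big[\tau^re^{-\tau(av-p_1\rho)}\big]\quad\text{if }w_1v>\rho,
\end{equation}
and is zero otherwise. Note that $av-p_1\rho>0$ on the support.

The function $h(y)=E[\tau^re^{(\lambda-\tau)y}]$ is convex on $[0,\infty)$ and $h'(0+)\ge0$, so it is non-decreasing. The density is proportional to $v^{r-1}e^{-\lambda av}h(av-p_1\rho)$ on its support, which is a half-line. It is thus the gamma density with shape $r$ and rate $\lambda a$, multiplied by a non-decreasing function. Such a factor makes a distribution stochastically larger, so
\[
E(V\mid w,w_1)\ge\frac{r}{\lambda a},\qquad E(1/V\mid w,w_1)\le\frac{\lambda a}{r-1}.
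\]
By \eqref{der}, the conditional risk is non-decreasing in the multiplier beyond $\gamma a$. Since $\gamma a\le\gamma(1+w+p_1w_1)$, the theorem follows. \qed

\medskip
The first moment ratio in \cite[Theorem 3]{MP} is $E(\tau^{r+1})/E(\tau^r)$ under $L_2$ and $\{E(\tau^{r+2})/E(\tau^r)\}^{1/2}$ under $L_1$. The latter is at least the former by the Cauchy--Schwarz inequality. So under either loss the maximum of the two ratios in that theorem is a permitted value of $\lambda$.

\subsection{The maximum cannot be replaced by the minimum}\label{a2}
Take $p_1=p_2=5$, $\tau\sim Gamma(3,1)$ and $\mu_1=\sigma_1/5$. Then $W_1>0$ almost surely, and \eqref{cond} is proportional to $v^{-4}$ on $v>1/(5w_1)$. The best conditional multiplier is therefore $5w_1/\sqrt2$ under $L_1$ and $10w_1/3$ under $L_2$. Let $\varphi(w,w_1)$ be this multiplier for $w_1>0$. Its risk at this parameter is finite.

The truncation point printed in \cite[Theorem 3]{MP} is $(1+w+5w_1)/\sqrt{12}$ under $L_1$. Under $L_2$ it is at most $2(1+w+5w_1)/9$, whether its second ratio is read as $1/E(\tau)$ or as $1/E(1/\tau)$. On the event $\{5W_1>1+W\}$, which has positive probability, these points lie strictly below $\varphi$. Truncation there strictly increases the risk. This refutes the statement for general $\varphi$; it does not decide the special case in which the BAEE is truncated.

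\end{document}
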